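# Data-Independent Neural Pruning Beyond the Sampling Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A data-independent coreset replaces a layer of neurons by a weighted subset, so that the input to the next layer changes by at most $\varepsilon$ everywhere on a ball in $\mathbb R^d$. Mussay et al. (2020) obtained such coresets by sampling, with size proportional to $\varepsilon^{-2}$. A smaller power of $1/\varepsilon$, with polynomial dependence on $d$, was known when all pre-activations stay within the radius of convergence of the activation's Taylor series.

We remove this restriction. For every real-analytic activation and every bound $R$ on the pre-activations, we construct coresets of size $O(d^{1-q/2}\varepsilon^{-q})$ with $q<2$. We also prove a converse: coresets of size $e^{o(d)}\varepsilon^{-q}$ with $q<2$ exist only for real-analytic activations. For the sigmoid and softplus, the optimal exponent equals $1$ exactly when $R\le\pi$. For large $R$ it lies between $2-3.6\pi/R$ and $2-3\pi/R$.

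## 1 Introduction

Removing neurons from a trained network saves memory and time, and the remaining weight matrices stay dense. If the pruned network may face unfamiliar or adversarial inputs, its error should be bounded on the whole input domain.

Mussay et al. (2020) gave such a guarantee. Let $P\subset\mathbb R^d$ be the set of incoming weight vectors of a layer, each of norm at most $\alpha$, and let the input $x$ have norm at most $\beta$. Write $R=\alpha\beta$. A neuron in the next layer receives $\sum_{p\in P}w(p)\phi(p^Tx)$. Their main result (their Theorem 7) concerns non-negative weights and a non-negative, non-decreasing $\phi$. With $t=\phi(R)\sum_pw(p)$, it gives additive error $\varepsilon$ for all $x$, with probability $1-\delta$, from a sample of
$$O\big(t^2\varepsilon^{-2}(d\log t+\log(1/\delta))\big)$$
neurons. (The printed statement has $t$ in place of $t^2$. This makes no difference for bounded $t$. For growing $t$, the printed form would give exponent $1$ for ReLU, which Corollary 6 below excludes.)

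Three kinds of improvement are known. Sharper analyses of sampling remove the factor $d$ for Lipschitz activations, but keep $\varepsilon^{-2}$. Methods for fixed dimension lower the power of $1/\varepsilon$, but their gain disappears as $d$ grows. Finally, Karnin and Liberty (2019) obtain size $O(\sqrt d/\varepsilon)$ when $R$ is below the radius of convergence of $\phi$ at zero, which is $\pi$ for the sigmoid. Beyond that radius we know of no earlier bound $\mathrm{poly}(d)\,\varepsilon^{-q}$ with $q<2$.

We determine which activations admit such a bound for every $R$. The exponent $q$ turns out to be governed by the complex singularities of $\phi$.

**Our Contributions:** Normalize the total weight to one.

- Every real-analytic activation has, for every $R$, coresets of size $O(d^{1-q/2}\varepsilon^{-q})$ with an explicit $q<2$ (Theorem 5). This is a polynomial gain over the dimension-free bound $O(\varepsilon^{-2})$ when $\varepsilon\ll d^{-1/2}$. The same algorithm matches the sampling bounds for all monotone or Lipschitz activations.
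- An exponent below $2$ forces $\phi$ to be analytic, with an explicit radius of convergence (Theorem 4).
- The two bounds are close. For the sigmoid, $O(d^{1/3}\varepsilon^{-4/3})$ neurons suffice when $R\le8.88$, while $e^{o(d)}\varepsilon^{-4/3}$ neurons do not suffice when $R\ge9.6$.

Table 1 lists the consequences for common activations.

## 2 Related Work

### 2.1 Coresets

**Sampling:** VC theory gives $O(d/\varepsilon^2)$ samples for bounded monotone activations (Talagrand, 1994). Rademacher complexity gives $O(R^2/\varepsilon^2)$ for Lipschitz ones (Bartlett and Mendelson, 2002).

**Discrepancy:** The closest earlier work is by Karnin and Liberty (2019). They balance all tensor powers of the points at once. Their bound involves the absolute Taylor series of $\phi$ at $R$, so it is infinite past the radius of convergence. Liberty et al. (2026) extend this approach to attention, where the function is the exponential. Phillips and Tai (2020) treat positive definite kernels.

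**Lower bounds:** Bourgain et al. (1989) used spherical harmonics to prove lower bounds for $\phi(t)=|t|$. Li et al. (2021) used the spectrum of a kernel matrix to obtain nearly quadratic lower bounds in logarithmic dimension. Our Lemma 10 follows this spectral method, and the quadratic barrier for ReLU is essentially theirs. The new step is to pass from spectral decay in all dimensions to analytic continuation of an arbitrary activation. It is similar in spirit to the finite-difference criterion for analyticity of Beurling (1970).

### 2.2 Model Compression

**Fixed dimension:** For ReLU, $m$ neurons give error $C_d\,m^{-1/2-3/(2(d-1))}$ (Matoušek, 1996; Siegel, 2025). For analytic activations, Wang et al. (2026) match derivatives to obtain width $O((\log(1/\varepsilon))^d)$ under a radius condition. These bounds are better than ours when $d$ is fixed and $\varepsilon\to0$. They do not have the form $\mathrm{poly}(d)\,\varepsilon^{-q}$ with $q<2$.

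**Techniques:** Sparsifying by repeated partial colorings follows Matoušek (1996), Reis and Rothvoss (2020), and Siegel (2025). Finding a partial coloring by projecting a Gaussian vector is due to Rothvoss (2017). We count its tight coordinates with the divergence identity used by Meyer and Woodroofe (2000). Lemma 11 is a numerical-range computation of the kind used to bound entanglement rates of product Hamiltonians (Dür et al., 2001; Childs et al., 2004). The constant $U_q$ below also occurs in work on the numerical index of $L_q$ (Martín et al., 2011).

## 3 Method

We describe the construction for one neuron of the next layer, state its guarantees, and then extend it to the whole layer.

### 3.1 Pruning by Partial Colorings

Each round multiplies the lighter half of the weights by factors $1+y_p$, with $y_p\in[-1,1]$. Neurons with $y_p=-1$ disappear. Independent signs $y_p$ would reproduce the sampling error. We instead draw $y$ from a large subspace that is almost orthogonal to every derivative of the weighted layer output with respect to $x$.

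Cauchy's formula reduces the search for this subspace to the functions $1/(z-p^Tx)$. We control them through Schatten norms. This works even for points $z$ inside the disc $|z|<R$, where the geometric series diverges.

> **Algorithm 1:** $\mathrm{Coreset}(P,w,m,q,\eta)$
>
> Set $u:=w$. While $u$ has $n>m$ nonzero entries:
>
> 1. Let $S$ be the $N=\lceil n/2\rceil$ points of the support with the smallest $|u(p)|$. Put $b=(u(p))_{p\in S}$.
> 2. Let $H_0$ be the subspace given by Lemma 12 for the points $p/\alpha$, $p\in S$, and for $V=\{(b_p\,p^Th)_{p\in S}:h\in\mathbb R^d\}$. Let $H$ consist of the vectors in $H_0$ orthogonal to $b$ and to $(|b_p|)_{p\in S}$.
> 3. Draw a standard Gaussian $g\in\mathbb R^S$, and let $y$ be the point of $H\cap[-1,1]^S$ nearest to $4g$. Repeat until at least $N/8$ entries of $y$ equal $\pm1$.
> 4. If $y$ has more entries $+1$ than $-1$, replace it by $-y$. Set $u(p):=(1+y_p)u(p)$ for $p\in S$.
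>
> Return $(C,u)$, where $C$ is the support of $u$.

There are $O(\log|P|)$ rounds. Each solves $O(1/\eta)$ semidefinite saddle-point problems of polynomial size and, in expectation, at most seven convex quadratic programs. The analysis assumes that these are solved exactly. The algorithm uses no data, and $\phi$ enters only through the choice of $q$ and $\eta$.

### 3.2 Preliminaries

Let $\mathbb B_r$ be the Euclidean ball of radius $r$ about the origin of $\mathbb R^d$. The letter $c$ denotes universal constants that may change from line to line. For a matrix, $\|M\|_q$ is the $\ell_q$ norm of its singular values.

**Definition 1 (weighted set, error).** A weighted set is a finite set $P\subseteq\mathbb B_\alpha$ with a function $w:P\to\mathbb R$. Its total weight is $T=\sum_p|w(p)|$. For $u:P\to\mathbb R$, put
$$\mathrm{err}_\phi(w,u)=\sup_{x\in\mathbb B_\beta}\Big|\sum_{p\in P}(w(p)-u(p))\,\phi(p^Tx)\Big|.$$

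**Definition 2 (coreset size, exponent).** Let $m_\phi(d,\varepsilon)$ be the least $m$ such that every weighted set with $T=1$ admits a $u$ with at most $m$ nonzero entries and error at most $\varepsilon$. It depends on $\alpha,\beta$ only through $R=\alpha\beta$. The exponent $q^*(\phi,R)$ is the infimum of the $q>0$ for which $m_\phi(d,\varepsilon)\le\mathrm{poly}(d)\,\varepsilon^{-q}$ for all $d\ge1$ and $\varepsilon\in(0,1)$.

**Definition 3 (region and thresholds).** For $1\le q<2$, put $\vartheta=2/q-1$ and
$$W_q=\overline{\mathrm{conv}}\Big\{\frac{\cosh(\vartheta v+i\theta)}{\cosh v}:v,\theta\in\mathbb R\Big\}\subset\mathbb C,$$
$$U_q=\sup_{v>0}\frac{\sinh(\vartheta v)}{\cosh v},\qquad L_q=\sup_{0<r<1}\frac{1-r^2-(1-r^q)^{2/q}}{2r}.$$
Let $W_q^\eta$ be the set of points within distance $\eta$ of $W_q$.

We have $L_q>0$ and $U_q\le\vartheta$, and
$$[-1,1]\subseteq W_q\subseteq\{z:|z|\le1,\ |\mathrm{Im}\,z|\le U_q\}.\tag{1}$$

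We use the following known results, in which $g,g'$ are independent standard Gaussian vectors. For the last three, see Vershynin (2018).

- **Restricted invertibility** (Bourgain and Tzafriri, 1987). There is a universal $c_0\in(0,1]$ such that every matrix $X$ with $n$ unit columns has a set of at least $c_0n/\|X\|_{\rm op}^2$ columns with $\|Xv\|^2\ge c_0\|v\|^2$ for all $v$ supported on them.
- **Maurey–Pisier inequality** (Pisier, 1986). If $Y:\mathbb R^N\to\mathbb R^N$ is Lipschitz, $\mathbb EY(g)=0$, and $\Phi\ge0$ is convex, then $\mathbb E\Phi(Y(g))\le\mathbb E\Phi(\frac\pi2DY(g)g')$.
- **Sudakov–Fernique inequality.** If bounded maps $f,\tilde f$ into $\mathbb R^N$ satisfy $\|f(x)-f(x')\|\le\|\tilde f(x)-\tilde f(x')\|$ for all $x,x'$, then $\mathbb E\sup_x\langle g,f(x)\rangle\le\mathbb E\sup_x\langle g,\tilde f(x)\rangle$.
- **Dudley's bound.** For finite $S\subset\mathbb R^d$ and $b\in\mathbb R^S$, we have $\mathbb E\sup_h|\sum_{p\in S\cap h}g_pb_p|\le c\sqrt d\,\|b\|$, where $h$ ranges over half-spaces.
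- **Gaussian concentration.** For bounded $\mathcal F\subset\mathbb R^N$, $Z=\sup_{f\in\mathcal F}|\langle g,f\rangle|$ and $\lambda\ge1$, we have $(\mathbb EZ^\lambda)^{1/\lambda}\le\mathbb EZ+c\sqrt\lambda\sup_{f\in\mathcal F}\|f\|$.

### 3.3 Main Theoretical Results

We begin with the obstruction. It applies to every way of selecting and reweighting neurons.

**Theorem 4 (small coresets force analyticity).** Let $\phi:[-R,R]\to\mathbb R$ be continuous or monotone. Suppose that $m_\phi(d,\varepsilon)\le\Lambda(d)\,\varepsilon^{-q}$ for all $d\ge1$ and $\varepsilon\in(0,1)$.

1. If $1\le q<2$ and $\Lambda(d)=e^{o(d)}$, then $\phi$ is real analytic on $(-R,R)$. Its Taylor series at $a$ has radius of convergence at least $L_q(R-|a|)$.
2. If $0<q<1$ and $\Lambda$ is a polynomial, then $\phi$ is a polynomial on $(-R,R)$.

See Appendix A.1 for the proof. Our main theorem goes in the opposite direction.

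**Theorem 5 (coresets below the sampling rate).** Let $(P,w)$ be a weighted set, $m\ge16$, $q\in[1,2)$ and $\eta\in(0,1]$. The output $(C,u)$ of Algorithm 1 satisfies $|C|\le m$ and $\sum_p|u(p)|=T$, and no weight changes sign. Fix $\phi:[-R,R]\to\mathbb R$ and $\delta\in(0,1)$, and put $\lambda=\log(e/\delta)$. Each of the following holds with probability at least $1-\delta$.

(a) If $\phi$ extends holomorphically to a neighborhood of $R\cdot W_q^\eta$, with $|\phi'|\le K$ on $R\cdot W_q^\eta$, then
$$\mathrm{err}_\phi(w,u)\le\frac{cKRT}{\eta^{3/2}}\sqrt{\frac\lambda m}\,\Big(\frac dm\Big)^{1/q-1/2}.$$
In particular, the error is at most $\varepsilon$ once
$$m\ge d^{1-q/2}\Big(\frac{cKRT\sqrt\lambda}{\eta^{3/2}\,\varepsilon}\Big)^q.$$

(b) If $\phi$ is $K$-Lipschitz, then $\mathrm{err}_\phi(w,u)\le cKRT\sqrt{\lambda/m}$.

(c) If $\phi$ has total variation at most $K$, then $\mathrm{err}_\phi(w,u)\le cKT\sqrt{(d+\lambda)/m}$.

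See Appendix A.2 for the proof. Part (a) is the new bound. Parts (b) and (c) show that the same coreset also attains the known sampling rates, and (c) covers every monotone activation.

For a given $q$, the power of $d$ in (a) cannot be lowered if $\phi'(0)\ne0$. Take $P=\{\alpha e_1,\dots,\alpha e_d\}$ with weights $1/d$. A coreset that omits a set $I$ of at least $d/2$ neurons has the same output at $0$ and at $\beta\mathbf 1_I/\sqrt{|I|}$. The true outputs differ by $\Omega(d^{-1/2})$. So more than $d/2$ neurons are needed at some $\varepsilon\asymp d^{-1/2}$, and a bound $O(d^A\varepsilon^{-q})$ requires $A\ge1-q/2$.

Together, the two theorems give a classification.

**Corollary 6.** Let $\phi:\mathbb R\to\mathbb R$ be monotone or locally Lipschitz.

1. $q^*(\phi,R)<2$ for every $R$ if and only if $\phi$ is real analytic. If analyticity fails at a point of $(-R,R)$, then $q^*(\phi,R)=2$.
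2. $q^*(\phi,R)\le1$ for every $R<R_0$ if and only if $\phi|_{(-R_0,R_0)}$ extends holomorphically to the disc $|z|<R_0$.
3. $q^*(\phi,R)\ge1$ unless $\phi$ is a polynomial on $(-R,R)$.

See Appendix A.3 for the proof. The "if" direction of part 2 is due to Karnin and Liberty (2019). The "only if" direction shows that their radius condition is necessary for exponent $1$.

### 3.4 From One Neuron to a Whole Layer

A neuron can be deleted only when all $k$ neurons of the next layer drop it. Given their weights $w_1,\dots,w_k$, we run Algorithm 1 on $u=(u_1,\dots,u_k)$ with $|u(p)|=\max_i|u_i(p)|$. Put $b^i=(u_i(p))_{p\in S}$. In step 2, let $V$ be the sum of the $k$ spaces defined by the vectors $b^i$, and make $H$ orthogonal to $b^1,\dots,b^k$ and to $(|u(p)|)_{p\in S}$.

**Corollary 7 (coreset per layer).** Let $\phi$ be as in Theorem 5(a), let $m\ge8(k+1)$, and put $T=\sum_p\max_i|w_i(p)|$. The outputs $u_1,\dots,u_k$ are supported on one set of at most $m$ neurons. With probability at least $1-\delta$,
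$$\max_i\mathrm{err}_\phi(w_i,u_i)\le\frac{cKRT}{\eta^{3/2}}\sqrt{\frac{\log(ek/\delta)}m}\,\Big(\frac{kd}m\Big)^{1/q-1/2}.$$

Indeed, now $\dim V\le kd$, and still $\dim H\ge3N/4-(k+1)\ge N/2$. The proof of Theorem 5 therefore applies to each $i$, and we take a union bound.

## 4 Examples

### 4.1 Sigmoid and Related Activations

**Corollary 8.** Suppose that $\phi:\mathbb R\to\mathbb R$ extends holomorphically to the strip $|\mathrm{Im}\,z|<\rho$, and that its Taylor series at $0$ has radius exactly $\rho<\infty$. Let $1\le q<2$.

- If $R<\rho/U_q$, then $m_\phi(d,\varepsilon)=O(d^{1-q/2}\varepsilon^{-q})$, with a constant depending only on $\phi,R,q$.
- If $R>\rho/L_q$, then no bound $m_\phi(d,\varepsilon)\le e^{o(d)}\varepsilon^{-q}$ holds.

Moreover, $q^*=1$ for $R\le\rho$, and $1<q^*\le2R/(R+\rho)$ for $R>\rho$. For all sufficiently large $R$,
$$2-3.6\rho/R\le q^*(\phi,R)\le2-3\rho/R.$$

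See Appendix A.4 for the proof. For example, $U_{4/3}=\max_{s>0}s/(1+2s^2)=1/\sqrt8$, and $r=1/4$ gives $L_{4/3}>0.328$. With $\rho=\pi$, these give the values $8.88$ and $9.6$ in the introduction.

| Activation | Earlier upper bound on $q^*$ | Value of $q^*$ |
|---|---|---|
| sigmoid, softplus, SiLU ($\rho=\pi$) | $1$ for $R<\rho$; $2$ for $R>\rho$ | $1$ for $R\le\rho$; in $(1,2)$ and $2-\Theta(\rho/R)$ for $R>\rho$ |
| tanh ($\rho=\pi/2$) | as above | as above |
| soft-clipping with parameter $a$ ($\rho=\pi/a$) | as above | as above |
| $e^{-t}$, GELU | $1$ | $1$ |
| ReLU, ELU, binary | $2$ | $2$ |

*Table 1: The exponent of $1/\varepsilon$ in coreset sizes that are polynomial in $d$.*

### 4.2 ReLU and ELU

For these activations the exponent must remain $2$, but smoothing gives a logarithmic gain.

**Corollary 9.** Let $\phi:\mathbb R\to\mathbb R$ be $1$-Lipschitz. Run Algorithm 1 with $q=\eta=1$ and $m\ge\max(16,2d)$. With probability at least $1-\delta$,
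$$\mathrm{err}_\phi(w,u)\le\frac{cRT}{\sqrt m\,\log(m/d)}\cdot\begin{cases}\sqrt{d+\lambda}&\text{if $\phi'$ has total variation at most $1$ (ReLU),}\\(1+R)\sqrt\lambda&\text{if $\phi'$ is $1$-Lipschitz (ELU).}\end{cases}$$

See Appendix A.5 for the proof. For ReLU this beats the sampling bound once $\log m\gg\sqrt d$. By comparison, the factor $m^{-3/(2(d-1))}$ in the fixed-dimension bound becomes small only when $\log m\gg d$.

## 5 Conclusion

Data-independent pruning admits an exponent below $2$ for all norm bounds, at polynomial cost in the dimension, exactly when the activation is real analytic. It admits exponent $1$ up to the radius of convergence and no further. We have not determined the exact exponent of the sigmoid for $R>\pi$, since a small gap remains between $L_q$ and $U_q$. Our algorithm is also much slower than sampling, and we have not tested it experimentally. Closing the gap and finding a fast construction remain open.

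## References

- P. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR*, 2002.
- A. Beurling. On analytic extension of semigroups of operators. *J. Funct. Anal.*, 1970.
- J. Bourgain, J. Lindenstrauss, and V. Milman. Approximation of zonoids by zonotopes. *Acta Math.*, 1989.
- J. Bourgain and L. Tzafriri. Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel J. Math.*, 1987.
- A. Childs, D. Leung, and G. Vidal. Reversible simulation of bipartite product Hamiltonians. *IEEE Trans. Inform. Theory*, 2004.
- F. Dai and Y. Xu. *Approximation Theory and Harmonic Analysis on Spheres and Balls*. Springer, 2013.
- W. Dür, G. Vidal, J. I. Cirac, N. Linden, and S. Popescu. Entanglement capabilities of nonlocal Hamiltonians. *Phys. Rev. Lett.*, 2001.
- Z. Karnin and E. Liberty. Discrepancy, coresets, and sketches in machine learning. *COLT*, 2019.
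- Y. Li, R. Wang, and D. Woodruff. Tight bounds for the subspace sketch problem with applications. *SIAM J. Comput.*, 2021.
- E. Liberty, A. Andoni, and E. Kleiner. Nearly optimal attention coresets. arXiv:2605.05602, 2026.
- M. Martín, J. Merí, and M. Popov. On the numerical index of real $L_p(\mu)$-spaces. *Israel J. Math.*, 2011.
- J. Matoušek. Improved upper bounds for approximation by zonotopes. *Acta Math.*, 1996.
- M. Meyer and M. Woodroofe. On the degrees of freedom in shape-restricted regression. *Ann. Statist.*, 2000.
- B. Mussay, M. Osadchy, V. Braverman, S. Zhou, and D. Feldman. Data-independent neural pruning via coresets. *ICLR*, 2020.
- J. Phillips and W. M. Tai. Near-optimal coresets of kernel density estimates. *Discrete Comput. Geom.*, 2020.
- G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 1986.
- V. Reis and T. Rothvoss. Linear size sparsifier and the geometry of the operator norm ball. *SODA*, 2020.
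- T. Rothvoss. Constructive discrepancy minimization for convex sets. *SIAM J. Comput.*, 2017.
- J. Siegel. Optimal approximation of zonoids and uniform approximation by shallow neural networks. *Constr. Approx.*, 2025.
- M. Talagrand. Sharper bounds for Gaussian and empirical processes. *Ann. Probab.*, 1994.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- H.-Y. Wang, M. Wang, and L. Ziyin. Width-independent compressibility of deep neural networks. arXiv:2608.21752, 2026.

## A Appendix

In A.1 and A.2 we replace $p$, $x$, $\phi(t)$ by $p/\alpha$, $x/\beta$, $\phi(Rt)$. Thus $\alpha=\beta=R=1$, and bounds on $\phi'$ are multiplied by $R$.

### A.1 Proof of Theorem 4

Scaling $\phi$ down preserves the hypothesis, so assume $|\phi|\le1$.

We use standard facts about spherical harmonics (Dai and Xu, 2013). For $d\ge3$, let $\mu_d$ be the probability measure on $[-1,1]$ with density proportional to $(1-t^2)^{(d-3)/2}$. The harmonics of degree $j$ on the unit sphere of $\mathbb R^d$ form a space of dimension
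$$N_{d,j}=\frac{2j+d-2}{j+d-2}\binom{j+d-2}{j}.$$
The orthonormal polynomials of $\mu_d$ are
$$h_{d,j}=\frac{2j+d-2}{d-2}N_{d,j}^{-1/2}\,G_{d,j},\qquad\text{where}\quad\sum_jG_{d,j}(z)s^j=(1-2zs+s^2)^{-(d-2)/2}.\tag{2}$$
Put $a_{d,j}=\int\phi\,h_{d,j}\,d\mu_d$.

**Lemma 10.** For all $d\ge3$ and $j\ge0$, we have $|a_{d,j}|\le c_q\Lambda(d)^{1/q}N_{d,j}^{1/2-1/q}$, where $c_q$ depends only on $q$.

*Proof.* Write $N=N_{d,j}$ and assume $a_{d,j}\ne0$. Let $Y_1,\dots,Y_N$ be a basis of the harmonics of degree $j$ that is orthonormal for the uniform probability measure. The vector $\xi(p)=N^{-1/2}(Y_i(p))_i$ has norm one, and $\mathbb E\,\xi(p)\xi(p)^T=I/N$.

By the law of large numbers, for some $n$ there are $n$ points whose vectors $\xi(p)$ form a matrix of squared operator norm at most $2n/N$. Restricted invertibility gives a subset $P$ with $|P|\ge c_0N/2$ and
$$\Big\|\sum_{p\in P}v_p\xi(p)\Big\|^2\ge c_0\|v\|^2\quad\text{for all }v\in\mathbb R^P.$$
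In particular $|P|\le N$.

Let $w\equiv1/|P|$. If $u$ has at most $|P|/2$ nonzero entries, then $v=w-u$ satisfies $\|v\|^2\ge1/(2N)$. By the Funk–Hecke formula, the degree-$j$ component of $x\mapsto\phi(p^Tx)$ is $a_{d,j}\sum_i\xi_i(p)Y_i(x)$. The supremum norm on the sphere dominates the $L_2$ norm, so
$$\mathrm{err}_\phi(w,u)^2\ge a_{d,j}^2\Big\|\sum_pv_p\xi(p)\Big\|^2\ge\frac{c_0a_{d,j}^2}{2N}.$$
For $\varepsilon=|a_{d,j}|\sqrt{c_0/(4N)}<1$, we therefore have $c_0N/4\le m_\phi(d,\varepsilon)\le\Lambda(d)\varepsilon^{-q}$. Rearranging proves the lemma. ∎

For part 1, fix $0<y<L_q$. Choose $r\in(0,1)$ with
$$\Delta:=1-2yr-r^2>(1-r^q)^{2/q}.\tag{3}$$
Put $\gamma=r^q/(1-r^q)$ and $\mathcal H=(1+\gamma)\log(1+\gamma)-\gamma\log\gamma$. Then
$$e^{-\mathcal H/q}\,r^{-\gamma}=(1-r^q)^{1/q}.\tag{4}$$
Stirling's formula gives $N_{d,j}=e^{\mathcal Hd+o(d)}$ when $j=\gamma d+O(1)$.

Let $J_d=\lfloor\gamma d\rfloor$ and $S_d=\sum_{j\le J_d}a_{d,j}h_{d,j}$. We show that $S_d$ converges on the disc $|z|\le y$ as $d\to\infty$ through even integers.

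**Bound on the remainder.** Let $E_d=\|\phi-S_d\|_{L_2(\mu_d)}$, $J=J_d$ and $B_j=\binom{j+d-2}{j}$, so that $B_j\le N_{d,j}\le2B_j$. For $j>J$,
$$\frac{B_j}{B_J}=\prod_{i=1}^{d-2}\frac{j+i}{J+i}\ge\Big(\frac{j+d}{J+d}\Big)^{d-2}.$$
Once $\vartheta(d-2)\ge2$, this gives $\sum_{j>J}B_j^{-\vartheta}\le(J+d)B_J^{-\vartheta}$. Parseval's identity and Lemma 10 yield
$$E_d\le e^{-\vartheta\mathcal Hd/2+o(d)}.\tag{5}$$

**Passing from $d$ to $d+2$.** Expand the polynomial $S_{d+2}-S_d$ in the basis $h_{d+2,j}$, $j\le J_{d+2}$. Its $j$th coefficient is
$$\int(\phi-S_d)\,h_{d+2,j}\,d\mu_{d+2},\qquad\text{where}\quad d\mu_{d+2}=\tfrac d{d-1}(1-t^2)\,d\mu_d.$$
For $j\le J_d-2$ this vanishes, because $(1-t^2)h_{d+2,j}$ has degree at most $J_d$. At most $2\gamma+3$ coefficients remain. By Cauchy–Schwarz, each is at most $\sqrt2E_d$ in absolute value.

For $|z|\le y$ and $|s|\le r$ we have $|1-2zs+s^2|\ge\Delta$. Cauchy's estimate in (2) gives $|G_{d+2,j}(z)|\le r^{-j}\Delta^{-d/2}$. Combining this with (2), (4), (5) and $(1+\vartheta)/2=1/q$, we obtain
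$$\sup_{|z|\le y}|S_{d+2}(z)-S_d(z)|\le e^{-\mathcal Hd/q+o(d)}\,r^{-\gamma d}\Delta^{-d/2}=\Big(\frac{(1-r^q)^{2/q}}\Delta\Big)^{d/2}e^{o(d)}.$$
By (3) these bounds are summable. Hence $S_d$ converges uniformly to a function $f$ that is holomorphic in $|z|<y$.

**Identifying the limit.** On $[-\tau,\tau]$ the density of $\mu_d$ is at least $\frac12(1-\tau^2)^{d/2}$. For small $\tau>0$, (5) then shows that $\int_{-\tau}^\tau|\phi-S_d|^2dt\to0$. So $\phi=f$ almost everywhere near $0$. Since $\phi$ is continuous or monotone, equality holds everywhere near $0$. Letting $y\uparrow L_q$ proves part 1 at $a=0$.

For $a\in(-1,1)$, put $\phi_a(t)=\phi(a+(1-|a|)t)$. The maps
$$p\mapsto\big(\sqrt{1-|a|}\,p,\ \mathrm{sgn}(a)\sqrt{|a|}\big),\qquad x\mapsto\big(\sqrt{1-|a|}\,x,\ \sqrt{|a|}\big)$$
show that $m_{\phi_a}(d,\varepsilon)\le m_\phi(d+1,\varepsilon)$. Applying the case $a=0$ to $\phi_a$ completes part 1.

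**Exponents below one.** Let $q<1$ and $\Lambda(d)=O(d^A)$. The hypothesis also holds with exponent $1$, so $\phi$ is analytic on $(-1,1)$. Suppose its $j$th Taylor coefficient $\phi_j$ at $0$ is nonzero, and write $\phi(t)=\sum_{i\le j}\phi_it^i+O(|t|^{j+1})$ on $[-1,1]$.

Fix $j$ and let $d\to\infty$. The remainder has $L_2(\mu_d)$ norm $O(d^{-(j+1)/2})$. Also $N_{d,j}\asymp d^j$, and by (2) the leading coefficient of $h_{d,j}$ is of order $d^{j/2}$. Hence $|a_{d,j}|\asymp d^{-j/2}$. Lemma 10 now forces $j\le A/(1-q)$, so $\phi$ is a polynomial on $(-1,1)$. ∎

### A.2 Proof of Theorem 5

We first prove a matrix inequality. We use it to construct the subspace, and then analyze the rounding.

**Lemma 11.** Let $A_1,\dots,A_d$ be Hermitian $N\times N$ matrices with $\sum_lA_l^2\preceq I$. Let $M,M_1,\dots,M_d$ be complex $N\times N'$ matrices such that each $M_lM^*$ is Hermitian and $\sum_lM_lM_l^*\preceq MM^*$. Then, for every $z\in\mathbb C$,
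$$\Big\|zM-\sum_lA_lM_l\Big\|_q\ge\mathrm{dist}(z,W_q)\,\|M\|_q.$$

*Proof.* Assume $M\ne0$, and take a singular value decomposition $M=\sum_is_ia_ib_i^*$ with all $s_i>0$. Put
$$A^l_{ij}=a_i^*A_la_j,\qquad B^l_{ij}=s_i^{-1}a_i^*M_lb_j,\qquad\kappa_{ij}=\sum_lA^l_{ij}B^l_{ji}.$$
Since $s_is_jB^l_{ij}=a_i^*M_lM^*a_j$, each $B^l$ is Hermitian. Hence $\kappa_{ji}=\overline{\kappa_{ij}}$. The two semidefinite hypotheses give $\sum_{l,j}|A^l_{ij}|^2\le1$ and $\sum_{l,j}|B^l_{ij}|^2\le1$ for every $i$. By Cauchy–Schwarz, $\sum_j|\kappa_{ij}|\le1$.

The range of $M_l$ lies in the range of $M$, so $M_lb_i=\sum_js_jB^l_{ji}a_j$. Let $X=\sum_is_i^{q-1}a_ib_i^*$. Averaging the terms $(i,j)$ and $(j,i)$ gives
$$\mathrm{tr}\Big(X^*\sum_lA_lM_l\Big)=\sum_{i,j}s_i^{q-1}s_j\kappa_{ij}=\sum_{i,j}|\kappa_{ij}|\,\frac{s_i^q+s_j^q}2\,\zeta_{ij},$$
where, with $\theta=\arg\kappa_{ij}$ and $e^v=(s_j/s_i)^{q/2}$,
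$$\zeta_{ij}=\frac{s_i^{q-1}s_je^{\mathrm i\theta}+s_j^{q-1}s_ie^{-\mathrm i\theta}}{s_i^q+s_j^q}=\frac{\cosh(\vartheta v+\mathrm i\theta)}{\cosh v}\in W_q.$$
The coefficients of the $\zeta_{ij}$ are non-negative and sum to at most $\|M\|_q^q$. As $W_q$ is convex and contains $0$, the trace equals $\zeta\|M\|_q^q$ for some $\zeta\in W_q$.

Finally, $\mathrm{tr}(X^*M)=\|M\|_q^q$, and the dual Schatten norm of $X$ is $\|M\|_q^{q-1}$. Hölder's inequality gives
$$|z-\zeta|\,\|M\|_q^q\le\|M\|_q^{q-1}\Big\|zM-\sum_lA_lM_l\Big\|_q.\qquad∎$$

Let $\Pi_H$ denote the orthogonal projection onto $H$, extended linearly to complex vectors.

**Lemma 12.** Let $p_1,\dots,p_N\in\mathbb B_1$ and $A(x)=\mathrm{diag}(p_1^Tx,\dots,p_N^Tx)$. Let $V\subseteq\mathbb R^N$ be a subspace of dimension at most $\nu$. There is a subspace $H_0\subseteq\mathbb R^N$ of codimension at most $N/4$ such that
$$\|\Pi_{H_0}\psi(A(x))v\|\le c\,\eta^{-3/2}\Big(\frac\nu N\Big)^{\vartheta/2}\|v\|\max_{W_q^\eta}|\psi|$$
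for all $x\in\mathbb B_1$, all $v\in V$, and all $\psi$ holomorphic near $W_q^\eta$.

*Proof.* Put $A_l=A(e_l)$, so that $\sum_lA_l^2\preceq I$. The boundary $\Gamma$ of $W_q^\eta$ is a convex curve in the disc of radius $2$, so its length is at most $4\pi$. Choose $z_1,\dots,z_J\in\Gamma$, with $J\le14/\eta$, such that every point of $\Gamma$ is within $\eta/2$ of one of them. Put $r=\lfloor N/(16J)\rfloor$.

*A convex relaxation.* Fix $j$. Call a tuple $(M,M_0,M_1,\dots,M_d)$ of complex matrices, with $N$ rows and any common number of columns, feasible if:

- $M,M_1,\dots,M_d$ satisfy the hypotheses of Lemma 11;
- $M_0M_0^*\preceq(\eta/2)^2MM^*$;
- $Y=z_jM+M_0-\sum_{l=1}^dA_lM_l$ satisfies $\mathrm{tr}(YY^*)\le1$ and $\mathrm{tr}((I-\Pi_V)YY^*)=0$.

Such a $Y$ has rank at most $\nu$, so $\|Y\|_q\le\nu^{\vartheta/2}$. Since $\mathrm{dist}(z_j,W_q)=\eta$, Lemma 11 gives
$$\eta\|M\|_q\le\|Y\|_q+\|M_0\|_q\le\nu^{\vartheta/2}+\tfrac\eta2\|M\|_q.$$
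Thus $\|M\|_q\le2\nu^{\vartheta/2}/\eta$.

Let $Z$ be the vertical stack of the tuple. All the constraints are linear equations or linear matrix inequalities in $ZZ^*\succeq0$, and the last estimate bounds $\mathrm{tr}(ZZ^*)$. Therefore the set $\mathcal K_j$ of matrices $MM^*$ arising from feasible tuples is convex and compact.

*Choice of the subspace.* Let $\mathcal Q=\{Q:0\preceq Q\preceq I,\ \mathrm{tr}(I-Q)\le r\}$. If a feasible $M$ has singular values $s_1\ge s_2\ge\cdots$, then
$$\min_{Q\in\mathcal Q}\mathrm{tr}(QMM^*)\le\sum_{i>r}s_i^2\le s_{r+1}^{2-q}\|M\|_q^q\le\frac{\|M\|_q^2}{(r+1)^\vartheta}\le\frac4{\eta^2}\Big(\frac{16J\nu}N\Big)^\vartheta=:\tau.$$
By the minimax theorem, a single $Q_j\in\mathcal Q$ satisfies $\mathrm{tr}(Q_jG)\le\tau$ for all $G\in\mathcal K_j$. Finding $Q_j$ is the saddle-point problem mentioned in Section 3.1.

Let $H_j\subseteq\mathbb C^N$ be spanned by the eigenvectors of $Q_j$ with eigenvalue at least $1/2$. Its complex codimension is at most $2r$, and $\Pi_{H_j}\preceq2Q_j$. Put $H_0=\mathbb R^N\cap H_1\cap\dots\cap H_J$. Its real codimension is at most $4rJ\le N/4$.

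*Cauchy's formula.* Let $x\in\mathbb B_1$, $z\in\Gamma$, and $v\in V$ with $\|v\|=1$. Put $f=(zI-A(x))^{-1}v$, and choose $j$ with $|z-z_j|\le\eta/2$. The one-column tuple
$$M=f,\qquad M_0=(z-z_j)f,\qquad M_l=x_lf\quad(1\le l\le d)$$
is feasible, with $Y=v$. Hence $\|\Pi_{H_0}f\|^2\le\|\Pi_{H_j}f\|^2\le2\tau$.

The eigenvalues of $A(x)$ lie in $[-1,1]$, which is inside $\Gamma$. So
$$\psi(A(x))v=\frac1{2\pi\mathrm i}\oint_\Gamma\psi(z)\,(zI-A(x))^{-1}v\,dz,$$
and the projection of this vector onto $H_0$ has norm at most $2\sqrt{2\tau}\max_\Gamma|\psi|$. Since $\vartheta\le1$ and $J\le14/\eta$, we have $\tau\le c\,\eta^{-3}(\nu/N)^\vartheta$. ∎

**Lemma 13.** Let $H\subseteq\mathbb R^N$ be a subspace with $\dim H\ge N/2$. Let $y=Y(g)$ be the point of $H\cap[-1,1]^N$ nearest to $4g$.

1. With probability at least $1/7$, at least $N/8$ entries of $y$ equal $\pm1$.
2. For every convex $\Phi\ge0$, we have $\mathbb E\Phi(y)\le\mathbb E\Phi(2\pi\,\Pi_Hg)$.

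*Proof.* The map $Y$ is odd and Lipschitz. On the preimage of the relative interior of a face, the nearest-point map is the projection onto the affine hull of that face. So, almost everywhere, $DY(g)=4\Pi_{H(g)}$, where
$$H(g)=\{h\in H:h_i=0\text{ for }i\in I(g)\},\qquad I(g)=\{i:|y_i|=1\}.$$
Gaussian integration by parts gives
$$N\ge\mathbb E\sum_i|g_i|\ge\mathbb E\langle g,Y(g)\rangle=\mathbb E\,\mathrm{tr}\,DY(g)\ge4\big(N/2-\mathbb E|I(g)|\big).$$
Thus $\mathbb E|I(g)|\ge N/4$. Since $|I(g)|\le N$, part 1 follows.

The Maurey–Pisier inequality gives $\mathbb E\Phi(y)\le\mathbb E\Phi(2\pi\,\Pi_{H(g)}g')$. For fixed $g$, the vector $\Pi_Hg'$ is $\Pi_{H(g)}g'$ plus an independent centered Gaussian vector. Jensen's inequality gives part 2. ∎

**One round.** Condition on the state at the start of a round with support size $n>m$. Then $N\ge8$, so $\dim H\ge3N/4-2\ge N/2$, and Lemma 13 applies.

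Since $1+y_p\ge0$ and $y$ is orthogonal to $(|b_p|)_p$, the update preserves signs and the total weight $T$. It removes at least $N/16\ge n/32$ neurons. Every $p\in S$ has $|b_p|\le2T/n$, so
$$\|b\|\le2T/\sqrt n.\tag{6}$$

Put $F(x)=(b_p\phi(p^Tx))_{p\in S}$. The error of the round is the seminorm $|y|_\phi=\sup_{x\in\mathbb B_1}|\langle y,F(x)\rangle|$, which the sign change in step 4 does not affect. The rejection in step 3 multiplies non-negative expectations by at most $7$. By Lemma 13 with $\Phi=|\cdot|_\phi^\lambda$ and Gaussian concentration, the accepted $y$ satisfies
$$\big(\mathbb E|y|_\phi^\lambda\big)^{1/\lambda}\le c\Big(\mathbb E|\Pi_Hg|_\phi+\sqrt\lambda\,\sup_x\|\Pi_HF(x)\|\Big).\tag{7}$$

**Bound in cases (a) and (b).** For $x,x'\in\mathbb B_1$, let $v=(b_p\,p^T(x-x'))_p\in V$. In case (a),
$$F(x)-F(x')=\int_0^1\phi'\big(A(x'+s(x-x'))\big)v\,ds.$$
Since $H\subseteq H_0$, Lemma 12 with $\nu=d$ gives
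$$\|\Pi_HF(x)-\Pi_HF(x')\|\le\kappa\|v\|,\qquad\kappa=cK\eta^{-3/2}(d/n)^{\vartheta/2}.$$
In case (b), the same inequality holds with $\kappa=K$.

Also $\Pi_HF(0)=\phi(0)\Pi_Hb=0$, so $\sup_x\|\Pi_HF(x)\|\le\kappa\|b\|$. The Gaussian process $\langle g,\Pi_HF(x)\rangle$ is symmetric and vanishes at $x=0$. The Sudakov–Fernique inequality therefore gives
$$\mathbb E|\Pi_Hg|_\phi\le2\,\mathbb E\sup_x\langle g,\Pi_HF(x)\rangle\le2\kappa\,\mathbb E\Big\|\sum_pg_pb_p\,p\Big\|\le2\kappa\|b\|.$$
By (6), the right side of (7) is at most $\varepsilon(n):=c\kappa T\sqrt{\lambda/n}$.

**Bound in case (c).** Adding a constant to $\phi$ does not change $\Pi_HF(x)$, because $H\perp b$. Hence $\|\Pi_HF(x)\|\le K\|b\|$.

Up to a constant, $\phi$ is a difference of two non-decreasing functions $\psi:[-1,1]\to[0,K]$. Each satisfies $\psi(t)=\int_0^K\mathbf 1[\psi(t)>s]\,ds$, and the set $\{p\in S:\psi(p^Tx)>s\}$ is cut out by a half-space. Dudley's bound gives $\mathbb E|g|_\psi\le cK\sqrt d\,\|b\|$. Jensen's inequality gives $\mathbb E|\Pi_Hg|_\psi\le\mathbb E|g|_\psi$. So the right side of (7) is at most $\varepsilon(n):=cKT\sqrt{(d+\lambda)/n}$.

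**Summing over the rounds.** In all three cases $\varepsilon(n)\le\varepsilon(m)\sqrt{m/n}$ for $n\ge m$. For each $j\ge0$, at most one round starts with
$$m(32/31)^j<n\le m(32/31)^{j+1}.$$
Let $Z_j$ be its error, or $0$ if there is no such round. Then $(\mathbb EZ_j^\lambda)^{1/\lambda}\le(31/32)^{j/2}\varepsilon(m)$.

Since $\mathrm{err}_\phi(w,u)\le\sum_jZ_j$, Minkowski's inequality bounds the $L_\lambda$ norm of the total error by $c\,\varepsilon(m)$. By Markov's inequality, the error exceeds $e$ times this bound with probability at most $e^{-\lambda}\le\delta$. Undoing the scaling completes the proof. ∎

### A.3 Proof of Corollary 6

Parts (b) and (c) of Theorem 5 give $q^*\le2$. A real-analytic $\phi$ extends holomorphically to a neighborhood of $[-R,R]$. By (1) and $U_q\le\vartheta$, this neighborhood contains $R\cdot W_q^\eta$ when $q$ is close to $2$ and $\eta$ is small. Theorem 5(a) then gives $q^*<2$. Conversely, $q^*<2$ implies analyticity on $(-R,R)$ by Theorem 4. This proves part 1.

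If $\phi$ extends to $|z|<R_0$ and $R<R_0$, then Theorem 5(a) applies with $q=1$ and small $\eta$. Conversely, suppose $q^*\le1$ for all $R<R_0$. By Theorem 4, $\phi$ is analytic on $(-R_0,R_0)$, and its Taylor radius at $0$ is at least $RL_q$ for all $R<R_0$ and $q\in(1,2)$. For fixed $r$, the expression defining $L_q$ tends to $1-r$ as $q\downarrow1$. Hence
$$\liminf_{q\downarrow1}L_q\ge1.\tag{8}$$
So the radius is at least $R_0$, and by the identity theorem the series equals $\phi$ on $(-R_0,R_0)$. This proves part 2.

Part 3 restates the second part of Theorem 4. ∎

### A.4 Proof of Corollary 8

If $RU_q<\rho$, choose $\eta\in(0,1]$ with $R(U_q+\eta)<\rho$, and apply (1) and Theorem 5(a). If $RL_q>\rho$, a bound $e^{o(d)}\varepsilon^{-q}$ would contradict Theorem 4 at $a=0$.

Since $U_q\le2/q-1$, every $q\in(1,2)$ with $q>2R/(R+\rho)$ is attained. As $\phi$ is not a polynomial, $q^*\ge1$. Thus $q^*=1$ for $R\le\rho$. For $R>\rho$, (8) gives some $q>1$ with $RL_q>\rho$, so $q^*>1$.

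As $q\uparrow2$, we have $\vartheta\sim(2-q)/2$ and $U_q/\vartheta\to\max_{v>0}v/\cosh v=0.6627\ldots$. Hence $U_q<(2-q)/3$ for $q$ near $2$. Taking $r=1/2$ and differentiating at $q=2$ gives
$$L_q\ge\tfrac34-(1-2^{-q})^{2/q}=\Big(\tfrac38\log\tfrac43+\tfrac14\log2+o(1)\Big)(2-q).$$
The constant is $0.2811\ldots>1/3.6$. So, for large $R$, the exponent $2-3\rho/R$ is attained and the exponent $2-3.6\rho/R$ is not. ∎

### A.5 Proof of Corollary 9

Let $\chi$ be the probability density proportional to $(\sin t/t)^4$. It is entire and satisfies $|\chi(t+\mathrm is)|\le c\,e^{4|s|}(1+|t|)^{-4}$. Put
$$\omega=\frac{\log(m/d)}{32R},\qquad\chi_\omega(t)=\omega\chi(\omega t),\qquad\psi=\phi*\chi_\omega.$$
Then $\psi$ is entire, and $\psi'=\phi'*\chi_\omega$ satisfies $|\psi'(z)|\le c\,e^{4\omega|\mathrm{Im}\,z|}$. On $R\cdot W_1^1\subseteq\{|z|\le2R\}$ this is at most $c(m/d)^{1/4}$. By Theorem 5(a), with probability at least $1-\delta/2$,
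$$\mathrm{err}_\psi(w,u)\le cRT\sqrt{\frac\lambda m}\Big(\frac dm\Big)^{1/4}\le\frac{cRT\sqrt\lambda}{\sqrt m\,\log(m/d)}.$$

It remains to treat $\phi-\psi$. We have $\int|s|\chi_\omega(s)\,ds\le c/\omega$.

- If $\phi'$ has total variation at most $1$, then $\|\phi'-\psi'\|_{L_1}\le c/\omega$. Theorem 5(c) applies to $\phi-\psi$ with $K=c/\omega$.
- If $\phi'$ is $1$-Lipschitz, then $\|\phi'-\psi'\|_\infty\le c/\omega$. Theorem 5(b) applies with the same $K$.

In either case use failure probability $\delta/2$. The output $u$ does not depend on the activation, so $\mathrm{err}_\phi\le\mathrm{err}_\psi+\mathrm{err}_{\phi-\psi}$ gives the claim. ∎
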